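# An elementary proof of the aggregation bounds for appointment scheduling

Claude

*Autonomous unpublished manuscript*

This article concerns the aggregation bounds of Denton and Gupta (2003), which limit the error made in a stochastic appointment scheduling program when job durations are replaced by their conditional means on the cells of a rectangular partition. We prove the global bound and the sharper cell-by-cell bound by one short argument that needs no duality. The cost is followed while the durations change one at a time. The job sequence is fixed, unit costs are nonnegative, and durations may have any joint distribution with finite means. Two corrections to the printed statements are shown to be necessary. The error terms must include all $n$ jobs, and the explicit multipliers must be computed after a reduction of the idling costs that leaves the value of the program unchanged.

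## 1. Introduction

Operating rooms and outpatient clinics commit to start times before they know how long each job will take. The expected cost of waiting, idling and overtime is a high-dimensional integral, so a schedule is usually computed from a finite set of scenarios. A manager then needs to know how far that schedule can be from optimal. Denton and Gupta (2003), referred to below as DG, answer this question in their Propositions 2 and 3. These bounds are their main theoretical result and supply the stopping rule for their algorithm.

The lower bound is Jensen's inequality applied on each cell (Huang *et al.*, 1977). For the upper bounds, DG adapt the aggregation method of Zipkin (1980) and Birge (1985). They form the duals of the stochastic program and of its second stage, write down an optimal dual solution, add nonnegative slack terms to the dual objectives, and rearrange, once for each bound. The shortest alternative we know is the subgradient inequality, which underlies the converse Jensen inequality of Dragomir and Goh (1996). That route still has to establish that the proposed multipliers are dual optimal, or equivalently that they form a subgradient. Dual solutions also drive the exactness criteria for partitions of Song and Luedtke (2015) and Ramirez-Pico and Moreno (2020).

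A second line of work bounds the recourse function by a sum of functions of one variable (Wallace, 1987; Birge and Wallace, 1988; Birge and Wets, 1989). It is the closest in spirit to our proof, and the idea of treating the coordinates separately comes from it. Following a small change in one service time through a busy period is the basic device of perturbation analysis (Glasserman, 1991), which Parmessar (2010) applies to appointment systems. Conditions on the unit costs of the kind used below appear in Begen and Queyranne (2011) and Ge *et al.* (2014).

In this article we combine these familiar ideas to remove duality from the proof. Each multiplier of DG is the rate at which cost falls when one job is shortened, as can be read directly from the waiting time recursion. The upper bounds then follow from the fact that a function of one variable changes by at most its largest slope times the distance traveled. No dual program has to be formed or solved, and degeneracy needs no attention. The global bound becomes a special case of the cell-by-cell bound.

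Section 2 sets up the model, and Section 3 states and proves the bounds. Section 4 gives examples showing that our two corrections cannot be omitted, and Section 5 concludes.

## 2. Formulation and preliminary analysis

One server processes $n\ge 2$ jobs in a fixed order. Customers are punctual, and the first job starts at time zero. Our notation is:

- $\mathbf x=(x_1,\dots,x_{n-1})\ge 0$ = job allowances;
- $\mathbf Z$ = random job durations, with finite means and joint distribution $P$ on $\mathbb R^n$;
- $d$ = session length;
- $w_j,\ s_j$ = waiting time of job $j$ and idle time just before it, with $w_1=0$;
- $c_j^w,\ c_j^s,\ c_\ell$ = nonnegative unit costs of waiting, idling and tardiness.

We treat the end of the session as the appointment of a dummy job $n+1$. Thus $x_n=d-\sum_{i<n}x_i$, tardiness is $w_{n+1}$ and earliness is $s_{n+1}$. We put $c^w_{n+1}=c_\ell$ and $c^s_{n+1}=c^s_{n+2}=0$. For durations $\mathbf z\in\mathbb R^n$, the second-stage program of DG is

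$$
Q(\mathbf x,\mathbf z)=\min_{\mathbf w,\mathbf s\ge0}\Big\{\sum_{j=2}^{n+1}(c_j^ww_j+c_j^ss_j)\ \Big|\ w_{i+1}-s_{i+1}=w_i+z_i-x_i,\ \ i=1,\dots,n\Big\}. \tag{1}
$$

The scheduling problem is to minimize $\mathcal Q(\mathbf x)=E[Q(\mathbf x,\mathbf Z)]$ over $\mathbf x\ge0$. We denote its infimum by $Q^*$.

The actual waiting and idle times are given by

$$
w_{i+1}=(w_i+z_i-x_i)^+,\qquad s_{i+1}=(x_i-w_i-z_i)^+,\qquad i=1,\dots,n. \tag{2}
$$

Let $F(\mathbf x,\mathbf z)$ be their cost. It is continuous and piecewise linear, with finitely many pieces, so $F(\mathbf x,\mathbf Z)$ is integrable. DG take $Q=F$ for granted. This equality holds when

$$
\gamma_j:=c_j^w+c_j^s-c_{j+1}^s\ge0,\qquad j=2,\dots,n+1, \tag{3}
$$

and in particular when all jobs have the same idling cost.

Condition (3) entails no loss of generality for program (1). If it fails, replace $c^s_{j+1}$ by $\min\{c^s_{j+1},\,c^s_j+c^w_j\}$ for $j=2,\dots,n-1$ in turn. This enforces (3) and does not change the function $Q$ (see Appendix A). We assume that this reduction has been made, except where we say otherwise.

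**Proposition 1.** *Under (3), $Q=F$, and $Q(\mathbf x,\mathbf z)$ is convex in $\mathbf z$.*

**Proof.** Eliminating $\mathbf s$ turns the objective of (1) into

$$
\sum_{j=2}^{n+1}\gamma_jw_j-\sum_{i=1}^nc^s_{i+1}(z_i-x_i),
$$

and the constraints into $w_{i+1}\ge(w_i+z_i-x_i)^+$. By induction on $i$, the waiting times (2) are the smallest feasible ones and are convex in $\mathbf z$. Both claims follow because $\gamma_j\ge0$. ■

Finally, with the waiting times taken from (2), define multipliers $\pi_i=\pi_i(\mathbf x,\mathbf z)$ by $\pi_{n+1}=0$ and

$$
\pi_i=\begin{cases}-c^s_{i+1}&\text{if }w_{i+1}=0,\\ c^w_{i+1}+\pi_{i+1}&\text{if }w_{i+1}>0,\end{cases}\qquad i=n,\dots,1. \tag{4}
$$

These are Equations (16) and (17) of DG. We use (4) only as a definition.

## 3. Aggregation bounds

Let $S^1,\dots,S^\nu$ be disjoint cells with positive probabilities $p^1,\dots,p^\nu$ that sum to one. Each cell is a product of intervals, which may be unbounded. The conditional mean $\mathbf z^k=E[\mathbf Z\mid\mathbf Z\in S^k]$ lies in $S^k$. Let $\mathbf x^{(\nu)}$ solve the aggregated linear program

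$$
Q^{(\nu)}=\min_{\mathbf x\ge0}\sum_{k=1}^\nu p^kQ(\mathbf x,\mathbf z^k). \tag{5}
$$

The next two propositions are those of DG with the same numbers, with the index range corrected as explained in Section 4.1.

**Proposition 2.** *For nonnegative unit costs and durations with finite means,*

$$
Q^{(\nu)}\le Q^*\le\mathcal Q(\mathbf x^{(\nu)})\le Q^{(\nu)}+\epsilon_1(\nu),
$$

*where*

$$
\epsilon_1(\nu)=\sum_{k=1}^\nu\sum_{i=1}^n\int_{S^k}\Big[\Big(\sum_{j=i+1}^nc_j^w+c_\ell\Big)(z_i-z_i^k)^++c^s_{i+1}(z_i^k-z_i)^+\Big]P(d\mathbf z).
$$

**Proposition 3.** *Under the same assumptions, and with (4) computed from the reduced costs, let $\pi_i^{k,\mathrm{LB}}\le\pi_i(\mathbf x^{(\nu)},\mathbf z)\le\pi_i^{k,\mathrm{UB}}$ for all $\mathbf z\in S^k$ and all $i,k$. Then*

$$
Q^{(\nu)}\le Q^*\le\mathcal Q(\mathbf x^{(\nu)})\le Q^{(\nu)}+\epsilon_2(\nu),
$$

*where*

$$
\epsilon_2(\nu)=\sum_{k=1}^\nu\sum_{i=1}^n\int_{S^k}\Big[\pi_i^{k,\mathrm{UB}}(z_i-z_i^k)^+-\pi_i^{k,\mathrm{LB}}(z_i^k-z_i)^+\Big]P(d\mathbf z).
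$$

### 3.1. *One argument for both bounds*

**Proof of Proposition 3.** Jensen's inequality on each cell gives $\mathcal Q(\mathbf x)\ge\sum_kp^kQ(\mathbf x,\mathbf z^k)\ge Q^{(\nu)}$ for every $\mathbf x\ge0$. This yields the first inequality, and the second holds by the definition of $Q^*$. For the third, fix $\mathbf x=\mathbf x^{(\nu)}$.

*Step 1. Shortening job $i$ by a sufficiently small $t>0$ lowers $F$ by exactly $t\pi_i$.* We use backward induction on $i$. If $w_{i+1}=0$, the only effect in (2) is to add $t$ to $s_{i+1}$. If $w_{i+1}>0$, then $w_{i+1}$ falls by $t$ and $s_{i+1}$ stays zero. Any later times depend on $w_{i+1}$ only through $w_{i+1}+z_{i+1}$, so they change as if job $i+1$ had been shortened by $t$. The savings in the two cases are $-tc^s_{i+1}$ and $t(c^w_{i+1}+\pi_{i+1})$, as in (4).

*Step 2. Change the durations one at a time.* Given $\mathbf z\in S^k$, move from $\mathbf z^k$ to $\mathbf z$ one coordinate at a time. The path stays in the rectangle $S^k$. Along the $i$th leg $F$ is continuous and piecewise linear, and by Step 1 its slopes lie between $\pi_i^{k,\mathrm{LB}}$ and $\pi_i^{k,\mathrm{UB}}$. Adding the changes over the $n$ legs gives

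$$
F(\mathbf x,\mathbf z)-F(\mathbf x,\mathbf z^k)\le\sum_{i=1}^n\Big[\pi_i^{k,\mathrm{UB}}(z_i-z_i^k)^+-\pi_i^{k,\mathrm{LB}}(z_i^k-z_i)^+\Big]. \tag{6}
$$

Since $F=Q$, integrating (6) over $S^k$ and summing over $k$ completes the proof. ■

**Proof of Proposition 2.** Backward induction in (4) gives

$$
-c^s_{i+1}\le\pi_i\le\sum_{j=i+1}^{n+1}c_j^w. \tag{7}
$$

For the left inequality the inductive step is $c^w_{i+1}+\pi_{i+1}\ge c^w_{i+1}-c^s_{i+2}\ge-c^s_{i+1}$, by (3). Now apply Proposition 3 with the bounds (7). Restoring the original idling costs can only increase $\epsilon_1(\nu)$, so the result holds for those costs too. ■

DG describe the constants in Proposition 3 as bounds on an optimal dual solution. Appendix A shows that the proposition also holds in that form, for any choice of optimal dual solutions and without reducing the costs.

### 3.2. *Evaluating the multipliers at two corners*

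DG obtain the constants for a cell from eight formulas, their Equations (28)–(35). Under (3) it is enough to evaluate (4) twice. Let $\mathbf a^k$ and $\mathbf b^k$ be the lower and upper corners of $S^k$. Infinite coordinates are allowed in the waiting time recursion, with $(-\infty)^+=0$.

**Proposition 4.** *Under (3), $\pi_i(\mathbf x,\mathbf a^k)\le\pi_i(\mathbf x,\mathbf z)\le\pi_i(\mathbf x,\mathbf b^k)$ for all $\mathbf z\in S^k$. With these bounds,*

$$
\epsilon_2(\nu)=\sum_{k=1}^\nu\sum_{i=1}^n\big[\pi_i(\mathbf x^{(\nu)},\mathbf b^k)-\pi_i(\mathbf x^{(\nu)},\mathbf a^k)\big]\,m_i^k\ \le\ \epsilon_1(\nu),
$$

*where $m_i^k=\int_{S^k}(z_i-z_i^k)^+P(d\mathbf z)$.*

**Proof.** See Appendix B. ■

These are the same constants that the formulas of DG produce, once the sums in their (30) and (31) are ended at $n-1$ and the waiting time subscript $i$ in their (33) is read as $i+1$. Indeed, by (3) and the induction used for (7), the maximum in their (32) is always attained by its second argument, and the minimum in their (33) by its first.

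## 4. Insights and examples

### 4.1. *Sharpness and the range of summation*

Take $n=2$, $Z_1\sim U(0,2)$, $Z_2=1$, $c_2^w=c_2^s=1$ and $c_\ell=0$, so that $Q(\mathbf x,\mathbf z)=|z_1-x_1|$. Cut the range of $Z_1$ into three equal cells. Then

$$
x_1^{(3)}=1,\qquad Q^{(3)}=\tfrac49,\qquad Q^*=\mathcal Q(\mathbf x^{(3)})=\tfrac12 .
$$

Each $m_1^k$ equals $1/36$, and the two corner multipliers differ only on the middle cell, where they are $-1$ and $1$. Hence $\epsilon_1=1/6$ and $\epsilon_2=1/18$, and the upper bound of Proposition 3 is attained.

The sums printed in DG run over $i=2,\dots,n$. They vanish in this example because $Z_2$ is constant, and so they would imply $1/2\le4/9$.

One could instead read their $i$th term as referring to $Z_{i-1}$, but this omits the last job. To see that the omission matters, take $n=2$, $Z_1=1$, $Z_2\sim U(0,2)$, $d=2$, all three unit costs equal to one, and a single cell. Then $Q^{(1)}=0$ and the shifted sums vanish. Yet tardiness is at least $(Z_2-1)^+$ under every schedule, so $Q^*\ge1/4$. All $n$ terms are therefore needed in general.

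### 4.2. *The role of the cost condition*

The multipliers (4) must be computed from the reduced costs. Take $n=4$ and $c_2^w=c_4^s=1$, with all other costs zero. The reduction sets $c_4^s=0$, so $Q(\mathbf x,\mathbf z)=(z_1-x_1)^+$. Let $Z_1\sim U(0,2)$, let the other durations equal one, and use the single cell $[0,2]\times\{1\}^3$. The schedule $\mathbf x=(1,0,4)$ solves (5) with value zero, while $\mathcal Q(\mathbf x)=1/4$. Throughout the cell $w_3>0$ and $w_4=0$. With the unreduced costs, (4) gives $\pi_3=\pi_2=-1$ and $\pi_1=0$ on the whole cell, and thus the invalid error term $\epsilon_2=0$.

When (3) fails, one may prefer to keep the original costs and minimize $E[F(\mathbf x,\mathbf Z)]$ in place of $\mathcal Q(\mathbf x)$. Steps 1 and 2 use neither (3), nor convexity, nor the optimality of $\mathbf x$. Hence, for arbitrary cost coefficients and every $\mathbf x$,

$$
E[F(\mathbf x,\mathbf Z)]\le\sum_kp^kF(\mathbf x,\mathbf z^k)+\epsilon_2(\nu),
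$$

provided the constants in $\epsilon_2(\nu)$ bound (4) on each cell for those coefficients and that $\mathbf x$.

The lower bound does not extend to this setting. Take $n=3$ and $c_3^w=c_3^s=1$, with all other costs zero, so that $F=|(z_1-x_1)^++z_2-x_2|$. Let $(Z_1,Z_2)$ be uniform on the four points $(0,2)$, $(1,2)$, $(3,1)$ and $(4,0)$. The schedule $(2,2)$ has cost zero. Now put the middle two points in one cell, with mean $(2,3/2)$, and leave the outer points in cells of their own. Zero cost at the outer points forces $\mathbf x=(2,2)$, which costs $1/2$ at that mean. The aggregated objective is nonnegative and piecewise linear, so its minimum is attained, and it is strictly greater than the true optimum of zero.

## 5. Summary and conclusions

The aggregation bounds for appointment scheduling follow from the waiting time recursion, Jensen's inequality and a slope estimate in one variable. For rectangular partitions, nonnegative linear costs and durations with finite means, the main points are:

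- The multipliers are the marginal savings from shortening single jobs, and one argument gives both the global and the cell-by-cell bound.
- After the idling costs are reduced, two corner evaluations per cell give all the multiplier bounds.
- The error term must include every job, and it can equal the true error.
- For the actual waiting and idling cost, the upper estimate (6) holds even when condition (3) fails, but the lower bound need not.

## Appendices

### Appendix A: Arbitrary nonnegative costs

**The reduction preserves $Q$.** Suppose $c^s_{j+1}$ is lowered to $c_j^s+c_j^w$. The value of (1) cannot rise. Conversely, take any feasible solution, add $s_{j+1}$ to both $s_j$ and $w_j$, and then set $s_{j+1}=0$. All constraints still hold. The old cost of the modified solution equals the new cost of the original solution, so the value cannot fall either.

After step $j$ we have $\gamma_j\ge0$, and later steps do not alter $\gamma_j$. The inequalities $\gamma_n\ge0$ and $\gamma_{n+1}\ge0$ are automatic.

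**The dual form of Proposition 3.** This paragraph only translates the result into the language of DG, and nothing above depends on it. Fix $\mathbf x=\mathbf x^{(\nu)}$ and let $\boldsymbol\lambda(\mathbf z)$ be any optimal dual solution of (1) with the original costs. The dual feasible set does not depend on $\mathbf z$, so

$$
Q(\mathbf x,\mathbf z')\ge\sum_{i=1}^n\lambda_i(\mathbf z)(z_i'-x_i)\quad\text{for all }\mathbf z',
$$

with equality at $\mathbf z'=\mathbf z$. Thus $\lambda_i(\mathbf z)=\partial Q/\partial z_i$ wherever this derivative exists. Bounds on $\lambda_i$ over $S^k$ therefore bound the slopes along the $i$th leg in Step 2, which is all that step requires.

### Appendix B: Proofs

**Proof of Proposition 4:** Put $\rho_i=\pi_i+c^s_{i+1}$. Then $\rho_{n+1}=0$, and (4) becomes

$$
\rho_i=\mathbf 1\{w_{i+1}>0\}\,(\gamma_{i+1}+\rho_{i+1}).
$$

By (2), every waiting time is nondecreasing in $\mathbf z$. Since $\gamma_{i+1}\ge0$, backward induction shows that $\rho_i$ is nonnegative and nondecreasing in $\mathbf z$. This gives the corner bounds.

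Because $z_i^k$ is the conditional mean, $(z_i-z_i^k)^+$ and $(z_i^k-z_i)^+$ have the same integral $m_i^k$ over $S^k$. This gives the formula for $\epsilon_2(\nu)$. The comparison with $\epsilon_1(\nu)$ follows from (7), which also holds at the corners. ■
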